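# Sharp convergence rates of the inexact alternating iteration for the linear response eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected preconditioned conjugate gradient (PPCG) method of Li, Shen and Zhang computes the $k$ smallest positive eigenvalues of a linear response eigenvalue problem with positive definite blocks $K$ and $M$. It alternates between two constrained quadratic subproblems, and its convergence theorem assumes that both are solved exactly. We allow arbitrary relative errors $\gamma_K,\gamma_M<1$ in a normalized energy norm. Suppose that $\zeta=\lambda_{k+1}/\lambda_k>1$ and that the product of the initial Ritz values is less than $\zeta\lambda_1\cdots\lambda_k$. We prove explicit, non-asymptotic bounds in which the subspace error decays with factor $\sigma$ and the eigenvalue error with factor $\sigma^2$, where $\sigma$ is the larger root of
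$$(\sigma-\gamma_K)(\sigma-\gamma_M)=(1-\gamma_K)(1-\gamma_M)\zeta^{-2}\sigma .$$
Within this class of inexact solves, neither the factor nor the threshold can be improved for any $K$, $M$ and $k$ with $\zeta>1$. Without a gap or an initial condition, the iteration still converges linearly to a pair of deflating subspaces, which need not be the wanted pair. If the columns are orthogonalized before each subproblem, the results apply to PPCG with any positive definite preconditioners and as few as one inner step.

*2020 Mathematics Subject Classification.* Primary: 65F15; Secondary: 65F08, 15A18.

*Key words and phrases.* Linear response eigenvalue problem, inexact alternating minimization, preconditioned conjugate gradient method, sharp convergence estimate.

## 1. Introduction

In the random phase approximation, the excitation energies of a many-particle system are the positive eigenvalues of the linear response eigenvalue problem (LREP)
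$$
\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\lambda\begin{bmatrix}y\\x\end{bmatrix}.\tag{1.1}
$$
Throughout, $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite. The eigenvalues are then $\pm\lambda_i$ with $0<\lambda_1\le\dots\le\lambda_n$, and the first $k<n$ positive ones are wanted. Bai and Li [2] characterized them by
$$
\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\chi(U,V),\qquad \chi(U,V)=\tfrac12\operatorname{tr}(U^TKU+V^TMV),\tag{1.2}
$$
where $U,V\in\mathbb R^{n\times k}$. Available solvers include locally optimal block methods [3, 7, 17] and Lanczos methods [18].

Li, Shen and Zhang [8] minimize (1.2) alternately in $U$ and $V$. Their PPCG method treats each subproblem by a projected preconditioned CG iteration, much as trace minimization [16] does for symmetric pencils. Put $\zeta=\lambda_{k+1}/\lambda_k$. For $\zeta>1$, their main theorem [8, Theorem 4.3] gives linear convergence of the subspaces with any factor in $(\zeta^{-2},1)$, on a neighborhood that depends on the factor. It requires exact solutions of both subproblems. The method is then inverse subspace iteration, for which the factor $\zeta^{-2}$ is classical [14]. The theorem does not cover truncated inner iterations, which are what PPCG uses.

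The closest sharp result with inexact solves is the estimate of Knyazev and Neymeyr for preconditioned inverse iteration [6]; see [1] for a short proof and [12] for the subspace iteration. Applied to the pencil $(K,M^{-1})$, it allows errors in the solves with $K$ but needs exact solves with $M$. Sharp estimates for definite pencils [11] concern gradient iterations that, for (1.1), update both halves of the vector at once.

Inexact inverse subspace iteration [20] and alternating least squares for canonical correlations [4, 19] have been analyzed with sufficiently small inner errors. The method in [9] uses single gradient steps and converges locally for a sufficiently small step size. Accelerated inexact power methods [10] depend more favorably on the gap, but they are different algorithms and also control the inner error. We know of no sharp estimate for the alternating iteration when both solves are inexact.

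In this paper we give such an estimate. Let the two subproblems be solved with relative accuracies $\gamma_K,\gamma_M\in[0,1)$, in the sense of Definition 3.1. For $\gamma,\gamma'\in[0,1)$ and $0<\rho<1$, let $\sigma(\gamma,\gamma',\rho)$ be the larger root of
$$
(\sigma-\gamma)(\sigma-\gamma')=(1-\gamma)(1-\gamma')\rho^2\sigma .\tag{1.3}
$$
We prove the following, in exact arithmetic.

1. If $\zeta>1$ and the product of the initial Ritz values is less than $\zeta\lambda_1\cdots\lambda_k$, the subspaces converge with factor $\sigma(\gamma_K,\gamma_M,1/\zeta)$ and the Ritz values with its square. The constants are explicit, and the inner errors need not be small (Theorem 4.5).
2. For every problem with $\zeta>1$, this factor and this threshold are optimal over all solves of the given accuracies (Theorem 5.1).
3. From every initial pair, with or without a gap, the iteration converges linearly to some deflating pair (Theorem 4.6).
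4. If $\zeta>1$ and $V_0$ makes an angle less than $\pi/2$ with the wanted subspace, an explicit fixed positive tolerance ensures that the limit is the wanted pair (Theorem 4.7). This covers all initial subspaces admitted by [8, Theorem 4.3(i)].

Equation (1.3) is Young's eigenvalue relation for two-parameter successive overrelaxation [21], with parameters $1-\gamma$ and $1-\gamma'$. We show that it governs the worst case of the nonlinear iteration under arbitrary errors. The main step is to find a quantity that contracts at this rate in every half step. It is a convex combination of the current squared Ritz product and the one that an exact solve would give. We measure it by the distance ratio used in [6].

Section 2 collects preliminary results. Section 3 describes the inexact iteration and relates it to PPCG. Section 4 contains the convergence analysis, Section 5 gives worst-case examples, and Section 6 concludes.

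## 2. Preliminary results

### 2.1. Basic results about LREP

Put $C=K^{-1/2}M^{-1/2}$. Since $C^TC$ is similar to $(KM)^{-1}$, there is a singular value decomposition
$$
C=\sum_{i=1}^n\lambda_i^{-1}p_iq_i^T .
$$
A pair $(\mathcal U,\mathcal V)$ of $k$-dimensional subspaces is *deflating* if $K\mathcal U=\mathcal V$ and $M\mathcal V=\mathcal U$. For $\zeta>1$, the wanted deflating pair is
$$
\mathcal U_*=K^{-1/2}\operatorname{span}\{p_1,\dots,p_k\},\qquad \mathcal V_*=M^{-1/2}\operatorname{span}\{q_1,\dots,q_k\}.
$$

Call $(U,V)$ *feasible* if $U^TV=I_k$. For a feasible pair we write
$$
X=K^{1/2}U,\quad Y=M^{1/2}V,\quad A=X^TX,\quad B=Y^TY,
$$
so that $X^TCY=I_k$. The Ritz values $\hat\lambda_1\le\dots\le\hat\lambda_k$ are the square roots of the eigenvalues of $AB$. Their reciprocals are the singular values of $(XA^{-1/2})^TC(YB^{-1/2})$, which is a compression of $C$. Hence $\hat\lambda_i\ge\lambda_i$.

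The minimizers of $\chi$ in one argument, with the other fixed, are
$$
\bar U=K^{-1}V(V^TK^{-1}V)^{-1},\qquad \bar V=M^{-1}U(U^TM^{-1}U)^{-1}.
$$
Indeed, $W^TV=I_k$ implies $(W-\bar U)^TK\bar U=0$, and therefore
$$
W^TKW=\bar U^TK\bar U+(W-\bar U)^TK(W-\bar U).\tag{2.1}
$$
The analogous identity holds for $\bar V$. Note that $\bar X:=K^{1/2}\bar U=CY(Y^TC^TCY)^{-1}$.

Our analysis uses three numbers:
$$
\begin{aligned}
e(U,V)&=\det A\,\det B=\textstyle\prod_{i=1}^k\hat\lambda_i^2,\\
f(V)&=e(\bar U,V)=\det B/\det(Y^TC^TCY),\\
g(U)&=e(U,\bar V)=\det A/\det(X^TCC^TX).
\end{aligned}
$$
They depend only on the column spaces $\mathcal R(U)$ and $\mathcal R(V)$. By (2.1), $f\le e$ and $g\le e$.

### 2.2. Canonical angles

Let $\theta_1\ge\dots\ge\theta_k$ be the canonical angles between two $k$-dimensional subspaces, and put $\Theta=\operatorname{diag}(\theta_i)$. A matrix argument stands for its column space. The angle $\theta_1$ is the largest angle between a nonzero vector of one subspace and the other subspace, and it is a metric. A subscript $K$ or $M$ means that both subspaces are first multiplied by $K^{1/2}$ or $M^{1/2}$.

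If $Z$ has full column rank and $Z^TW=0$, the numbers $\tan^2\theta_i(Z+W,Z)$ are the eigenvalues of $(Z^TZ)^{-1}W^TW$. Together with (2.1), this gives
$$
\frac{e(U,V)}{f(V)}=\prod_{i=1}^k\bigl(1+\tan^2\theta_i(U,\bar U)_K\bigr).\tag{2.2}
$$

### 2.3. Products of eigenvalues

We use the classical passage from subspaces to their vectors of minors. For a $k$-element set $J\subset\{1,\dots,n\}$, let $P_J=[p_i]_{i\in J}$ and $Q_J=[q_i]_{i\in J}$, and put
$$
\mu_J=\prod_{i\in J}\lambda_i^{-1},\qquad x_J=\frac{\det(P_J^TX)}{\sqrt{\det A}},\qquad y_J=\frac{\det(Q_J^TY)}{\sqrt{\det B}} .
$$
The Cauchy–Binet formula [5] and $\det(X^TCY)=1$ give $\sum x_J^2=\sum y_J^2=1$ and
$$
\frac1{\sqrt e}=\sum_J\mu_Jx_Jy_J,\qquad \frac1f=\sum_J\mu_J^2y_J^2,\qquad \frac1g=\sum_J\mu_J^2x_J^2 .\tag{2.3}
$$
Let $\nu_1<\dots<\nu_N$ be the distinct values of $\mu_J^{-2}$. Then $\nu_1=\prod_{i\le k}\lambda_i^2$, and $f,g\in[\nu_1,\nu_N]$.

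If $\zeta>1$, only $J_0=\{1,\dots,k\}$ gives the value $\nu_1$, and $\nu_2=\zeta^2\nu_1$. In this case
$$
|x_{J_0}|=\prod_i\cos\theta_i(U,\mathcal U_*)_K,\qquad |y_{J_0}|=\prod_i\cos\theta_i(V,\mathcal V_*)_M .\tag{2.4}
$$

## 3. The inexact alternating iteration

### 3.1. The framework

**Definition 3.1.** Let $(U,V)$ be feasible and $0\le\gamma<1$. A matrix $U_+$ with $U_+^TV=I_k$ is a *$\gamma$-accurate update* of $U$ if
$$
\|K^{1/2}(U_+-\bar U)A^{-1/2}\|_F\le\gamma\,\|K^{1/2}(U-\bar U)A^{-1/2}\|_F .\tag{3.1}
$$
Updates of $V$ are defined in the same way, with $M$, $\bar V$ and $B$.

Condition (3.1) is invariant under a change of basis $(U,V,U_+)\mapsto(UT,VT^{-T},U_+T)$ with $T$ nonsingular.

**Algorithm 3.1** (inexact alternating iteration). Given a feasible pair $(U_0,V_0)$ and $\gamma_K,\gamma_M\in[0,1)$, for $j=0,1,\dots$:

1. With $V_j$ fixed, compute a $\gamma_K$-accurate update $U_{j+1}$ of $U_j$.
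2. With $U_{j+1}$ fixed, compute a $\gamma_M$-accurate update $V_{j+1}$ of $V_j$.

Before either half step, the current pair $(U,V)$ may be replaced by $(UT,VT^{-T})$.

The case $\gamma_K=\gamma_M=0$ is the iteration analyzed in [8].

### 3.2. Solving the subproblems

PPCG updates each column $u_i$ of $U$ by minimizing $u^TKu$ approximately over $u_i+\operatorname{Null}(V^T)$, starting from $u_i$. The exact minimizer is the column $\bar u_i$ of $\bar U$.

Let $\widetilde K$ be a symmetric positive definite preconditioner, and let $\kappa_K$ be the ratio of the extreme eigenvalues of $\widetilde K^{-1}K$. If $Z$ is a basis of $\operatorname{Null}(V^T)$, the projected iteration is ordinary preconditioned CG for $Z^TKZ$ with preconditioner $Z^T\widetilde KZ$ [13, Section 16.3]. Its condition number is at most $\kappa_K$. After $s$ steps, the standard CG estimate [15] gives
$$
\|u_i^+-\bar u_i\|_K\le\gamma\|u_i-\bar u_i\|_K,\qquad i=1,\dots,k,\tag{3.2}
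$$
with
$$
\gamma=1\Big/T_s\Bigl(\frac{\kappa_K+1}{\kappa_K-1}\Bigr)<1 .\tag{3.3}
$$
Here $T_s$ is the Chebyshev polynomial, and $\gamma=0$ if $\kappa_K=1$. The same statements hold for $V$, with a ratio $\kappa_M$.

**Proposition 1.**

(i) *If the columns of $U$ are $K$-orthogonal, then (3.2) implies (3.1).*

(ii) *Suppose that no change of basis is made, and that every half step satisfies (3.2), or its analogue for $V$, with the same $\gamma<\lambda_1/\chi(U_0,V_0)$. Then every update is $\gamma\chi(U_0,V_0)/\lambda_1$-accurate.*

*Proof.* In (i), $A$ is diagonal. Square (3.2), divide by $A_{ii}$, and sum over $i$.

For general $A$, summing the squares of (3.2) gives (3.1) with $\gamma\sqrt{\operatorname{cond}A}$ in place of $\gamma$. Since $\lambda_{\min}(A)\lambda_{\max}(B)\ge\hat\lambda_1^2\ge\lambda_1^2$, we have
$$
\operatorname{cond}A\le\operatorname{tr}A\,\operatorname{tr}B/\lambda_1^2\le\chi(U,V)^2/\lambda_1^2 .
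$$
The same bound holds for $B$. By (2.1) and (3.2), $\chi$ does not increase. This proves (ii). ∎

By *orthogonalized PPCG* we mean PPCG in which the columns about to be updated are first made orthogonal in their energy inner product. For the first half step one can factor $A=R^TR$ and pass to $(UR^{-1},VR^T)$. This costs $O(nk^2)$ operations and does not change the subspaces. The columns can still be updated in parallel. By Proposition 1(i), orthogonalized PPCG is an instance of Algorithm 3.1 for every number $s\ge1$ of inner steps.

## 4. Convergence analysis

We first record that
$$
\max\{\gamma,\gamma'\}<\sigma(\gamma,\gamma',\rho)<1 .\tag{4.1}
$$
If $\gamma=\gamma'=0$, then $\sigma=\rho^2$. Otherwise, the left side of (1.3) minus the right side is negative at $\max\{\gamma,\gamma'\}$ and positive at $1$. The root is continuous in its arguments and symmetric in $\gamma,\gamma'$.

### 4.1. A quantity that contracts in every half step

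The first lemma converts the accuracy condition into a scalar inequality.

**Lemma 4.1.** *If $U_+$ is a $\gamma$-accurate update of $U$, then*
$$
f(V)\le e(U_+,V)\le\gamma^2e(U,V)+(1-\gamma^2)f(V).
$$

*Proof.* The lower bound follows from (2.1). For the upper bound, change the basis so that $A=I_k$ and $S=\bar U^TK\bar U=\operatorname{diag}(s_1,\dots,s_k)$, with $s_1\le\dots\le s_k$. By (2.1), $0<s_i\le1$.

Put $R_+=(U_+-\bar U)^TK(U_+-\bar U)$ and $t_*=\operatorname{tr}(I_k-S)$. Condition (3.1) reads $\operatorname{tr}R_+\le\gamma^2t_*$. After division by $\det B$, the claim becomes
$$
\det(S+R_+)\le\gamma^2+(1-\gamma^2)\det S .
$$
By Hadamard's inequality, $\det(S+R_+)\le\Phi(\gamma^2t_*)$, where
$$
\Phi(t)=\max\Bigl\{\prod_i(s_i+r_i):\ r_i\ge0,\ \sum_ir_i\le t\Bigr\}.
$$
Moving a small amount from a larger factor to a smaller one increases the product. Hence, for $0\le t\le t_*$,
$$
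\Phi(t)=\prod_i\max\{s_i,w\},\qquad\text{where } w\in[s_1,1]\text{ solves }\sum_i\max\{w-s_i,0\}=t .
$$
The function $\Phi$ is continuous. Except at finitely many points,
$$
\Phi'(t)=\Phi(t)/w=\prod_{i\ge2}\max\{s_i,w\},
$$
which is nondecreasing in $t$. Thus $\Phi$ is convex on $[0,t_*]$. Since $\Phi(0)=\det S$ and $\Phi(t_*)=1$, the claim follows. ∎

Next, fix $l<N$ and write
$$
a=\nu_l,\qquad b=\nu_{l+1},\qquad \rho_l=\sqrt{a/b},\qquad \tau=\sqrt{ab},\qquad \Delta_l(w)=\frac{w-a}{b-w}.
$$
The function $\Delta_l$ is increasing for $w<b$. The following is a two-sided form of Temple's inequality (see [14] for the classical one).

**Lemma 4.2.** *For every feasible pair and every $t>0$,*
$$
e\Bigl(\frac1f+\frac1{t\tau}\Bigr)\Bigl(\frac1g+\frac t\tau\Bigr)\ge c_t:=\frac1a+\frac1b+\frac{t+t^{-1}}{\tau}.
$$

*Proof.* No $\mu_J^{-2}$ lies in $(a,b)$. Therefore
$$
\Bigl(\mu_J^2+\frac1{t\tau}\Bigr)\Bigl(\mu_J^2+\frac t\tau\Bigr)-c_t\mu_J^2=\Bigl(\mu_J^2-\frac1a\Bigr)\Bigl(\mu_J^2-\frac1b\Bigr)\ge0 .
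$$
By (2.3),
$$
\sqrt{c_t/e}\le\sum_J\Bigl(\mu_J^2+\frac1{t\tau}\Bigr)^{1/2}|y_J|\,\Bigl(\mu_J^2+\frac t\tau\Bigr)^{1/2}|x_J| .
$$
Now apply the Cauchy–Schwarz inequality and (2.3). ∎

The central estimate links the two subproblems that meet at one feasible pair.

**Lemma 4.3.** *Let $\gamma,\gamma'\in[0,1)$, $\sigma=\sigma(\gamma,\gamma',\rho_l)$ and $\psi\in[a,b)$. Define $\psi'\in[a,\psi]$ by $\Delta_l(\psi')=\sigma\Delta_l(\psi)$. If a feasible pair satisfies*
$$
f\le\psi\qquad\text{and}\qquad e\le\gamma\psi+(1-\gamma)f,
$$
*then $\gamma'e+(1-\gamma')g\le\psi'$. The same holds with $f$ and $g$ interchanged.*

*Proof.* The last statement follows by interchanging $K$ and $M$. The hypotheses give $g\le e\le\psi$, which settles the case $\psi=a$. If they hold for $\gamma=0$, they hold for every $\gamma\in(0,1)$. By continuity of $\sigma$, we may therefore assume $\psi>a$ and $\gamma>0$.

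Write $\rho=\rho_l$ and $\delta=b-a$, and put
$$
\alpha=\psi-a,\quad\beta=b-\psi,\quad\alpha'=\psi'-a,\quad\beta'=b-\psi' .
$$
The relation $\alpha'\beta=\sigma\alpha\beta'$ gives $\alpha'\ge\sigma\alpha$ and
$$
\psi-\psi'=\frac{(1-\sigma)\alpha\beta}{\delta-(1-\sigma)\alpha}=\frac{(1-\sigma)\alpha'\beta'}{\sigma\delta+(1-\sigma)\alpha'} .\tag{4.2}
$$

*Step 1: choice of $t$.* Define the positive numbers
$$
k_1=\frac{\gamma(1-\sigma)}{1-\gamma},\qquad k_2=\frac{1-\sigma}{1-\gamma'} .
$$
Then $\sigma-k_1=(\sigma-\gamma)/(1-\gamma)>0$ and $1-k_2=(\sigma-\gamma')/(1-\gamma')$. Thus (1.3) says that $(\sigma-k_1)(1-k_2)=\sigma\rho^2$.

Take $t=(\sigma-k_1)k_2/(\rho k_1)>0$. Then
$$
\rho tk_1=\sigma-k_1-\sigma\rho^2,\qquad \frac{\rho k_2}{t}=\frac{(1-k_2)k_1}{\sigma}=1-k_2-\rho^2 .
$$
Since $\tau=\rho b$ and $\delta=(1-\rho^2)b$, these identities become
$$
k_1(b+t\tau)=\sigma\delta,\qquad k_2(b+\tau/t)=\delta .\tag{4.3}
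$$

*Step 2: a convex function.* For $w\in[\psi',\psi]$, let
$$
F(w)=\frac{w-\gamma\psi}{1-\gamma},\qquad G(w)=\frac{\psi'-\gamma'w}{1-\gamma'},\qquad
h(w)=w\Bigl(\frac1{F(w)}+\frac1{t\tau}\Bigr)\Bigl(\frac1{G(w)}+\frac t\tau\Bigr).
$$
By $\alpha'\ge\sigma\alpha$ and (4.1), both $F$ and $G$ exceed $a$ on this interval.

Suppose that the conclusion fails. Since $g\le e$, we then have $e\in(\psi',\psi]$. Moreover, $f\ge F(e)$ and $g>G(e)$. Lemma 4.2 gives
$$
h(e)>c_t .\tag{4.4}
$$

On the other hand, $w/F=1-\gamma+\gamma\psi/F$. Hence $h$ is a combination with nonnegative coefficients of
$$
1,\quad w,\quad 1/F,\quad 1/G,\quad 1/(FG),\quad w/G .
$$
The functions $1/F$, $1/G$ and $1/(FG)$ are log-convex, and
$$
(w/G)''=2(1-\gamma')\gamma'\psi'(\psi'-\gamma'w)^{-3}\ge0 .
$$
So $h$ is convex. To contradict (4.4), it suffices to prove $h\le c_t$ at both endpoints.

*Step 3: the endpoints.* For $z>0$ we have the identities
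$$
z\Bigl(\frac1z+\frac1{t\tau}\Bigr)\Bigl(\frac1z+\frac t\tau\Bigr)=c_t-\frac{(z-a)(b-z)}{z\tau^2},\qquad
\tau^2+(z-a)(b-z)=z(a+b-z).\tag{4.5}
$$

At $w=\psi$ we have $F=\psi$ and $G=\psi-d_2$, where (4.2) gives $d_2=k_2\alpha\beta/(\delta-(1-\sigma)\alpha)$. By the first identity in (4.5),
$$
h(\psi)-c_t=\Bigl(1+\frac\psi{t\tau}\Bigr)\frac{d_2}{\psi(\psi-d_2)}-\frac{\alpha\beta}{\psi\tau^2}.
$$
This is nonpositive exactly when $d_2(\tau^2+\alpha\beta+\psi\tau/t)\le\alpha\beta\psi$. By the second identity, that means $d_2(b-\alpha+\tau/t)\le\alpha\beta$. By (4.3), this is equivalent to
$$
\delta-k_2\alpha\le\delta-(1-\sigma)\alpha,
$$
which holds because $k_2\ge1-\sigma$.

At $w=\psi'$ we have $G=\psi'$ and $F=\psi'-d_1$, where $d_1=k_1\alpha'\beta'/(\sigma\delta+(1-\sigma)\alpha')$. The same calculation, with $1/t$ in place of $t$, shows that $h(\psi')\le c_t$ exactly when $d_1(b-\alpha'+t\tau)\le\alpha'\beta'$. By (4.3), this is equivalent to
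$$
\sigma\delta-k_1\alpha'\le\sigma\delta+(1-\sigma)\alpha',
$$
which also holds. ∎

Number the half steps of Algorithm 3.1 by $m=0,1,\dots$. Let $\gamma_m=\gamma_K$ for even $m$ and $\gamma_m=\gamma_M$ for odd $m$. Let $e_m$ be the value of $e$ before half step $m$, and let $f_m$ be the value that an exact solve would produce. Thus
$$
e_{2j}=e(U_j,V_j),\qquad f_{2j}=f(V_j),\qquad f_{2j+1}=g(U_{j+1}).
$$
Define the *level*
$$
\psi_m=\gamma_me_m+(1-\gamma_m)f_m .
$$

**Theorem 4.4.** *For every sequence generated by Algorithm 3.1,*
$$
\nu_1\le f_m\le e_{m+1}\le\psi_m\le e_m .\tag{4.6}
$$
*In particular, $\psi_m$ is nonincreasing. If $\nu_l\le\psi_m<\nu_{l+1}$ for some $l<N$, then*
$$
\Delta_l(\psi_{m+1})\le\sigma(\gamma_K,\gamma_M,\rho_l)\,\Delta_l(\psi_m).\tag{4.7}
$$

*Proof.* We have $f_m\le\psi_m\le e_m$. Lemma 4.1 and its analogue for $V$ give
$$
f_m\le e_{m+1}\le\gamma_m^2e_m+(1-\gamma_m^2)f_m=\gamma_m\psi_m+(1-\gamma_m)f_m\le\psi_m .
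$$
This proves (4.6).

The pair produced by half step $m$ has $e=e_{m+1}$. Its values $(f,g)$ are $(f_m,f_{m+1})$ for even $m$ and $(f_{m+1},f_m)$ for odd $m$. Lemma 4.3 with $(\gamma,\gamma',\psi)=(\gamma_m,\gamma_{m+1},\psi_m)$ yields $\psi_{m+1}\le\psi'$, which is (4.7). ∎

**Remark 1.** The level cannot be replaced by $e_m$ in (4.7). If the matrix being updated already solves its subproblem, then $e_{m+1}=e_m$, even far from a deflating pair.

**Remark 2.** Let $k=1$ and $\gamma_M=0$. Then $\sigma=\gamma_K+(1-\gamma_K)\rho_l^2$, and the levels with odd index are the Rayleigh quotients $u^TKu/u^TM^{-1}u$. Two applications of (4.7) give the Knyazev–Neymeyr inequality [1, Theorem 2.1] for the pencil $(K,M^{-1})$. Theorem 4.4 extends that inequality to two inexact solves and, through products of Ritz values, to blocks.

### 4.2. Accuracy of the deflating subspaces and the Ritz values

Let $\hat\lambda_i^{(j)}$ be the Ritz values of $(U_j,V_j)$, and put $\pi_j=\prod_{i=1}^k\hat\lambda_i^{(j)}/\lambda_i\ge1$. We can now state the main result.

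**Theorem 4.5.** *Let $\{(U_j,V_j)\}$ be generated by Algorithm 3.1 with any $\gamma_K,\gamma_M\in[0,1)$. Assume $\zeta>1$ and $\pi_0<\zeta$, and put*
$$
\sigma=\sigma(\gamma_K,\gamma_M,1/\zeta),\qquad D_0=\frac{\pi_0^2-1}{\zeta^2-\pi_0^2}.
$$
*Then, for every $j\ge1$,*
$$
\|\tan\Theta(V_j,\mathcal V_*)_M\|_F\le\zeta\sqrt{D_0}\,\sigma^j,\qquad
\|\tan\Theta(U_j,\mathcal U_*)_K\|_F\le\zeta\sqrt{D_0}\,\sigma^{j-1/2},\tag{4.8}
$$
*and*
$$
0\le\sum_{i=1}^k\frac{(\hat\lambda_i^{(j)})^2-\lambda_i^2}{\lambda_i^2}\le\pi_j^2-1\le(\zeta^2-1)D_0\,\sigma^{2j-1}.\tag{4.9}
$$

*Proof.* We have $\psi_0\le e_0=\pi_0^2\nu_1<\nu_2$ and $\Delta_1(e_0)=D_0$. By Theorem 4.4, all levels lie in $[\nu_1,\nu_2)$, and
$$
\Delta_1(f_m)\le\Delta_1(e_{m+1})\le\Delta_1(\psi_m)\le\sigma^mD_0 .\tag{4.10}
$$

Let $f=f(V_j)=f_{2j}$, and let $c=|y_{J_0}|$ be the number in (2.4) for $V_j$. By (2.3),
$$
1/f\le c^2/\nu_1+(1-c^2)/\nu_2 .
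$$
Since $f<\nu_2$, this implies $c>0$ and
$$
\sum_i\tan^2\theta_i(V_j,\mathcal V_*)_M\le\frac1{c^2}-1\le\frac{1/\nu_1-1/f}{1/f-1/\nu_2}=\zeta^2\Delta_1(f).
$$
The first bound in (4.8) follows from (4.10) with $m=2j$. The second follows in the same way from $g(U_j)=f_{2j-1}$.

Finally,
$$
\pi_j^2-1=\frac{e_{2j}-\nu_1}{\nu_1}\le(\zeta^2-1)\Delta_1(e_{2j}).
$$
Use (4.10) with $m=2j-1$. The other inequalities in (4.9) follow from $\hat\lambda_i^{(j)}\ge\lambda_i$. ∎

**Remark 3.** For exact solves, $\sigma=\zeta^{-2}$. Since
$$
\sum_i(\hat\lambda_i^{(j)}-\lambda_i)\le\tfrac12\lambda_k(\pi_j^2-1),
$$
(4.9) also gives a version of [8, Corollary 1] that allows inexact solves, has no remainder term, and holds from the first iteration.

The proof of (4.9) does not use the simplicity of $\nu_1$. If $\lambda_k=\lambda_{k+1}$ and $N\ge2$, that estimate remains valid with $\zeta$ replaced everywhere, including the hypothesis, by $\sqrt{\nu_2/\nu_1}$.

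**Corollary 1.** *Assume $\zeta>1$ and $\pi_0<\zeta$. Run orthogonalized PPCG with $s_K\ge1$ and $s_M\ge1$ inner steps per column. Then (4.8) and (4.9) hold with a factor $\sigma$ satisfying*
$$
1-\sigma\ge\frac{2(1-\zeta^{-2})}{\omega_K+\omega_M},\qquad \omega_K=\coth^2\bigl(s_K\operatorname{artanh}\kappa_K^{-1/2}\bigr),
$$
*where $\omega_M$ is defined likewise and $\omega=1$ if $\kappa=1$. In particular:*

(i) *if $s_K=s_M=1$, then $1-\sigma\ge2(1-\zeta^{-2})/(\kappa_K+\kappa_M)$;*

(ii) *if $s_K\ge\sqrt{\kappa_K}$ and $s_M\ge\sqrt{\kappa_M}$, then $1-\sigma\ge(1-\zeta^{-2})/2$.*

*Proof.* Take $\gamma_K$ and $\gamma_M$ from (3.3). The formula $T_s(\cosh z)=\cosh sz$ gives $(1+\gamma_K)/(1-\gamma_K)=\omega_K$, and likewise for $M$. Equation (1.3) can be rewritten as
$$
(1-\sigma)(1-\gamma_K\gamma_M/\sigma)=(1-\gamma_K)(1-\gamma_M)(1-\zeta^{-2}).
$$
Now use $0<1-\gamma_K\gamma_M/\sigma\le1-\gamma_K\gamma_M$ and
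$$
\frac{1-\gamma_K\gamma_M}{(1-\gamma_K)(1-\gamma_M)}=\frac{\omega_K+\omega_M}2 .
$$
In (i), $\omega_K=\kappa_K$ and $\omega_M=\kappa_M$. In (ii), both are at most $\coth^21<2$. ∎

Thus about $\sqrt\kappa$ inner steps retain at least half of the exact-solve value of $1-\sigma$, however small the gap is.

### 4.3. General initial pairs

**Theorem 4.6.** *For any feasible initial pair and any $\gamma_K,\gamma_M\in[0,1)$, there are a deflating pair $(\mathcal U,\mathcal V)$ and a number $q\in(0,1)$ such that the iterates of Algorithm 3.1 satisfy*
$$
\theta_1(U_j,\mathcal U)_K+\theta_1(V_j,\mathcal V)_M=O(q^j).
$$
*No gap assumption is needed.*

*Proof.* The levels decrease to a limit in some interval $[\nu_l,\nu_{l+1})$, where $\nu_{N+1}=\infty$. They therefore lie in this interval for all large $m$. If $l<N$, (4.7) gives $\psi_m-\nu_l=O(q^m)$ for some $q\in(0,1)$. If $l=N$, the same follows from $f_{m+1}\le\nu_N$ and (4.6), which give
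$$
\psi_{m+1}-\nu_N\le\gamma_{m+1}(\psi_m-\nu_N).
$$

By Lemma 4.1 and (4.6),
$$
(1-\gamma_m^2)(e_m-f_m)\le e_m-e_{m+1}\le\psi_{m-1}-\nu_l .
$$
Hence $e_m/f_m-1$ and $e_{m+1}/f_m-1$ are both $O(q^m)$. Taking $m=2j$ in (2.2), we obtain
$$
\theta_1(U_j,K^{-1}V_j)_K=O(q^j),\qquad \theta_1(U_{j+1},K^{-1}V_j)_K=O(q^j).
$$
So $\theta_1(U_j,U_{j+1})_K=O(q^j)$, and $\mathcal R(U_j)$ converges at this rate to a subspace $\mathcal U$. The odd half steps give the same conclusion for $\mathcal R(V_j)$, with a limit $\mathcal V$.

Passing to the limit above gives $\mathcal U=K^{-1}\mathcal V$. Likewise, $\mathcal V=M^{-1}\mathcal U$. ∎

Outside the region $\pi_0<\zeta$, the following condition identifies the limit.

**Theorem 4.7.** *Assume $\zeta>1$ and $\theta_1(V_0,\mathcal V_*)_M\le\varphi$, where $0<\varphi<\pi/2$. Put*
$$
\varepsilon=\varphi-\arctan(\zeta^{-1}\tan\varphi),\qquad L=\max\Bigl\{\hat\lambda_k^{(0)},\ \frac{\lambda_k}{\cos\varphi\cos\varepsilon}\Bigr\}.
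$$
*If $\gamma_K,\gamma_M\in[0,1)$ satisfy*
$$
\max\{\gamma_K,\gamma_M\}\le\frac{\lambda_1\tan\varepsilon}{\sqrt k\,L},\tag{4.11}
$$
*then the limit in Theorem 4.6 is $(\mathcal U_*,\mathcal V_*)$. With $\sigma$ as in Theorem 4.5, the subspace errors are $O(\sigma^j)$ and the Ritz value errors are $O(\sigma^{2j})$.*

*Proof.* We show by induction that, before each half step, $\hat\lambda_k\le L$ and the subspace held fixed is within angle $\varphi$ of its target. This holds initially. By symmetry, it suffices to consider an update of $U$.

Use the notation of Lemma 4.1, with $A=I_k$. The eigenvalues of $B$ are then the $\hat\lambda_i^2$, so
$$
S=(Y^TC^TCY)^{-1}\succeq\lambda_1^2B^{-1}\succeq(\lambda_1/L)^2I_k .
$$
Since $\operatorname{tr}R_+\le\gamma_K^2k$, condition (4.11) gives $R_+\preceq(\tan^2\varepsilon)S$. By Section 2.2, $\theta_1(U_+,\bar U)_K\le\varepsilon$.

Every nonzero $y\in\mathcal R(Y)$ is within angle $\varphi$ of $\operatorname{span}\{q_1,\dots,q_k\}$. Therefore $Cy$ is within angle $\arctan(\zeta^{-1}\tan\varphi)$ of $\operatorname{span}\{p_1,\dots,p_k\}$, and $\|Cy\|\ge\|y\|\cos\varphi/\lambda_k$. The first fact and the triangle inequality give $\theta_1(U_+,\mathcal U_*)_K\le\varphi$. The second gives
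$$
U_+^TKU_+=S+R_+\preceq\frac{S}{\cos^2\varepsilon}\preceq\frac{\lambda_k^2}{\cos^2\varphi\cos^2\varepsilon}B^{-1}.
$$
So the largest new Ritz value is at most $L$, and the induction is complete.

For the limit pair, $M^{1/2}\mathcal V$ is invariant under $C^TC$. Because $\zeta>1$, it is the sum of its intersections with $\operatorname{span}\{q_1,\dots,q_k\}$ and with the orthogonal complement of that span. The second intersection is trivial, since $\varphi<\pi/2$. Thus $\mathcal V=\mathcal V_*$ and $\mathcal U=\mathcal U_*$.

It follows that $\pi_j\to1$. Apply Theorem 4.5 from an index at which $\pi_j<\zeta$. ∎

## 5. Worst-case examples

### 5.1. Sharpness of the factor and the threshold

**Theorem 5.1.** *Let $K$, $M$ and $k$ be arbitrary with $\zeta>1$. Let $\gamma_K,\gamma_M\in[0,1)$ and $\sigma=\sigma(\gamma_K,\gamma_M,1/\zeta)$.*

(i) *There are runs of Algorithm 3.1, with $\pi_0$ arbitrarily close to $1$, for which some $c>0$ satisfies*
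$$
\tan\theta_1(V_j,\mathcal V_*)_M\ge c\,\sigma^j,\qquad \pi_j^2-1\ge c\,\sigma^{2j}\qquad\text{for all }j.
$$

(ii) *There is an initial pair with $\pi_0=\zeta$ from which no run converges to $(\mathcal U_*,\mathcal V_*)$.*

*Proof.* Put $\rho=1/\zeta$. For $i<k$, take $p_i$ and $\lambda_iq_i$ as the $i$th columns of $X_0$ and $Y_0$.

For (ii), take $p_{k+1}$ and $\lambda_{k+1}q_{k+1}$ as the last columns. Then $\pi_0=\zeta$, $\bar U=U_0$ and $\bar V=V_0$. By (3.1), the subspaces never move.

For (i), use the updates
$$
U_+=\gamma_KU+(1-\gamma_K)\bar U,\qquad V_+=\gamma_MV+(1-\gamma_M)\bar V,
$$
which have the required accuracies. Let the last columns of $X_0$ and $Y_0$ be positive multiples of $p_k+z_{-1}p_{k+1}$ and $q_k+z_0q_{k+1}$, scaled to be feasible, with $z_{-1},z_0>0$. The first $k-1$ columns do not change. The last columns keep their form, with slopes $z_{2j-1}$ for $X_j$ and $z_{2j}$ for $Y_j$.

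In half step $m$, the old column has slope $z_{m-1}$ and the exact solution has slope $\rho z_m$. Both satisfy the constraint. Hence the leading coefficient of the exact solution, divided by that of the old column, is
$$
r_m=\frac{1+\rho z_{m-1}z_m}{1+\rho^2z_m^2}.
$$
It follows that
$$
z_{m+1}=\frac{\gamma_mz_{m-1}+(1-\gamma_m)r_m\rho z_m}{\gamma_m+(1-\gamma_m)r_m}.
$$
With $\epsilon_m=\max\{z_{m-1}^2,z_m^2\}$, we have $(1+\epsilon_m)^{-1}\le r_m\le1+\epsilon_m$. Therefore
$$
z_{m+1}\ge\frac{\gamma_mz_{m-1}+(1-\gamma_m)\rho z_m}{1+\epsilon_m}.\tag{5.1}
$$

By (1.3), the linear recurrence $\tilde z_{m+1}=\gamma_m\tilde z_{m-1}+(1-\gamma_m)\rho\tilde z_m$ has the positive solution
$$
\tilde z_{2j}=\sigma^j,\qquad \tilde z_{2j+1}=\frac{\sigma-\gamma_M}{(1-\gamma_M)\rho}\,\sigma^j .
$$
Choose $(z_{-1},z_0)=\eta(\tilde z_{-1},\tilde z_0)$ with $\eta>0$. As $\eta\to0$, we have $\pi_0\to1$. For small $\eta$, Theorem 4.5 shows that $z_m$ decays geometrically, so $\prod_m(1+\epsilon_m)<\infty$. Induction in (5.1) gives
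$$
z_m\ge\eta\tilde z_m\prod_{0\le i<m}(1+\epsilon_i)^{-1}.
$$
Both lower bounds now follow, because
$$
\tan\theta_1(V_j,\mathcal V_*)_M=z_{2j},\qquad \pi_j^2\ge\frac{f(V_j)}{\nu_1}=\frac{1+z_{2j}^2}{1+\rho^2z_{2j}^2}. \qquad∎
$$

### 5.2. The role of orthogonalization

In an ill-conditioned basis, columnwise accuracy alone does not even give the monotonicity (4.6). Let $k=2$ and $\zeta>1$. For $\epsilon,\eta>0$, put
$$
\bar X=[p_1,\ p_1+\epsilon p_2],\qquad Y=C^{-1}\bar X(\bar X^T\bar X)^{-1},\qquad X=\bar X+\eta[p_3,\ p_3].
$$
This pair is feasible, its exact update is $\bar X$, and $f=\nu_1$. By (2.2), $e/\nu_1=1+\eta^2$.

The update $X_+=\bar X+\gamma\eta[p_3,\ -p_3]$ satisfies (3.2). Its range contains $\epsilon p_2-2\gamma\eta p_3$, so the new value of $e/\nu_1$ is at least $1+4\gamma^2\eta^2/\epsilon^2$. For any fixed $\gamma>0$, this is unbounded as $\epsilon\to0$.

## 6. Conclusions

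For positive definite $K$ and $M$ with $\lambda_k<\lambda_{k+1}$, we have determined the worst-case local convergence factor of the alternating iteration for LREP under arbitrary relative inner accuracies $\gamma_K,\gamma_M<1$. The explicit bounds hold on the region $\pi_0<\zeta$, whose threshold cannot be raised. From any other initial pair the iteration converges linearly to some deflating pair, and condition (4.11) ensures that it is the wanted one.

The results cover orthogonalized PPCG with any fixed number of inner steps. They cover PPCG without orthogonalization under the tolerance in Proposition 1(ii). Sharpness refers to the class of all $\gamma$-accurate updates. CG iterates satisfy additional orthogonality relations, and we have not determined how much these lower the worst-case factor.
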